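# A Donsker theorem at the optimal rate for tail and nearest-neighbor empirical measures with a data-driven threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the empirical measure of the $k$ most extreme points of an i.i.d. sample, or of the $k$ nearest neighbors of a point, when $k$ is chosen from the data. We let this choice depend only on the discarded observations, so that the retained ones remain exactly i.i.d. We assume that the bias is regularly varying with an unknown nonzero index and is detectable in the discarded data, as happens under the usual second-order conditions with $\rho<0$. An explicit rule then selects $k$ of the optimal order, with no logarithmic loss. For classes with a finite uniform entropy integral and converging second moments, we prove a centered Donsker theorem and a bootstrap theorem for a bias-corrected measure at this $k$. They give asymptotically exact confidence sets for the tail index, the spectral measure, and a conditional distribution function given a covariate of unknown dimension. For the tail index and for binary regression, we show that the rate cannot be improved and that the optimal $k$ cannot be estimated consistently. If the index is zero, valid confidence intervals cannot shrink for every law. All limits are taken for a fixed law.

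## 1 Introduction and results

Let $(X_i,Y_i)_{i\le n}$ be an i.i.d. sample with values in $\mathfrak X'\times\mathbb R$. Many statistics depend on it only through the empirical measure $\mathbb P_{n,k}$ of the $k$ points $X_i$, suitably rescaled, that have the largest $Y_i$. In extreme value theory, $Y_i$ is the size of $X_i$. For nearest-neighbor rules, $-Y_i$ is the distance from a covariate to a given point.

Bobbia, Dombry and Varron [5] use the fact that, for deterministic $k$, $\mathbb P_{n,k}$ is an ordinary empirical measure given the threshold. Their Donsker theorem requires no entropy condition on the rescalings of the indexing class. It is centered at the conditional law beyond the threshold, which differs from the target by a bias of unknown order. They leave open how to choose $k$ from the data, in particular when the dimension of the covariate is unknown [5, Section 2.4]. The approximations of Bugni, Canay and Kim [7] also require restrictions on the growth of $k$. In extreme value theory this is the threshold selection problem, reviewed in [3].

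Let $k_n$ be the number of observations that balances bias and noise. There have been two main approaches.

The first looks for a rule with $\hat k/k_n\to1$, so that limit theorems for deterministic $k$ carry over. For the Hill estimator this was done by Hall and Welsh [20], Drees and Kaufmann [14] and Danielsson et al. [10]. These results assume that the bias is asymptotically a power, or restrict its slowly varying factor in some other way.

The second uses comparison rules such as Lepski's [6, 8, 21]. It needs fewer assumptions, but it loses a logarithmic or iterated logarithmic factor and gives no limit law.

When $\hat k$ does not concentrate, selection generally changes the law of the estimator. Drees et al. [13] found a non-normal limit for minimum distance selection. Protecting against arbitrary selection over a growing range of scales requires diverging critical values [1].

We work under the second-order condition alone. We prove that the first approach is then impossible (Theorem 4). We then obtain what it was meant to deliver, namely a centered Gaussian limit at the exact rate $\sqrt{k_n}$, for a whole class of functions and without sample splitting (Theorems 2 and 3). To our knowledge both statements are new even for the Hill estimator.

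The idea is to read the sample from the bulk toward the extremes, and to stop when the bias is no longer visible in what has been read. The bias is largest among the discarded observations, so these suffice to locate $k_n$. The stopping point stays random in the limit, but the unread observations are unaffected by it.

Several ingredients are known. The conditional independence of unread observations goes back to Tukey's statistically equivalent blocks [22], and was recently used for subgroup selection [9]. Our bias correction is the generalized jackknife [17, 15]. Measuring the bias by differences between consecutive scales is related to quasi-optimality [2] and to self-similarity conditions for confidence bands [16]. Our lower bounds combine perturbations in the manner of [19] with the method of individual lower rates [18, Chapter 3].

### 1.1 The model and outer rules

Let $F_Y$ be the distribution function of $Y_1$, and put $y(t):=F_Y^{\leftarrow}(1-t)$. With auxiliary i.i.d. uniform variables $\eta_i$, set
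$$V_i:=1-F_Y(Y_i)+\eta_i\big(F_Y(Y_i)-F_Y(Y_i-)\big).$$
The $V_i$ are uniform on $(0,1)$, and $Y_i=y(V_i)$ almost surely. Sort them as $V_{(1)}<\dots<V_{(n)}$, and write $X_{(i)},Y_{(i)}$ for the attached values. This is the observable ordering by decreasing $Y_i$, with ties broken at random.

Fix a measurable rescaling $\phi:\mathfrak X'\times(0,1)\to\mathfrak X$. For a function $f$ on $\mathfrak X$, write $f_t(x):=f(\phi(x,t))$. Let $Q_t$ be the law of $(X_1,V_1)$ given $V_1<t$. For $1\le k<n$, define
$$\mathbf P_t f:=Q_tf_t,\qquad \mathbb P_{n,k}f:=\frac1k\sum_{i\le k}f_{V_{(k+1)}}(X_{(i)}),\qquad \mathbb G_{n,k}:=\sqrt k\,\big(\mathbb P_{n,k}-\mathbf P_{V_{(k+1)}}\big).$$
The measure $\mathbb P_{n,k}$ is observable when $\phi$ depends on $t$ only through $y(t)$.

The discarded observations generate the $\sigma$-algebras
$$\mathcal O_k:=\sigma\big((X_{(i)},V_{(i)}),\ i>k\big),$$
which decrease in $k$. An **outer rule** is a random integer $\kappa\in[1,n-1]$ such that $\{\kappa=k\}\in\mathcal O_k$ for all $k$. We write $\mathcal O_\kappa$ for the $\sigma$-algebra of events $E$ such that $E\cap\{\kappa=k\}\in\mathcal O_k$ for all $k$. Any $\mathcal O_\kappa$-measurable integer $\kappa'\in[1,\kappa]$ is again an outer rule, and $\mathcal O_\kappa\subset\mathcal O_{\kappa'}$.

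### 1.2 The indexing class

Let $\mathcal F$ be a class of functions on $\mathfrak X$ with envelope $F\ge1$, and let $\mathbf P_0$ be the target probability measure. We use the same kind of conditions as [5].

**(E)** $\mathcal F$ is pointwise measurable and has a finite uniform entropy integral with respect to $F$.

**(M)** $\mathbf P_tF^2<\infty$ for all $t\in[0,1)$, and
$$\lim_{M\to\infty}\limsup_{t\to0}\mathbf P_t\big(F^2\mathbb 1_{\{F>M\}}\big)=0,\qquad \lim_{t\to0}\sup_{f,g\in\mathcal F\cup\{1\}}|\mathbf P_t(fg)-\mathbf P_0(fg)|=0.$$

Let $\mathbb G$ be the $\mathbf P_0$-Brownian bridge and $\sigma(f,g)$ its covariance.

**Theorem 1 (outer rules have no selection effect)** *Let $\kappa$ be an outer rule. Given $\mathcal O_\kappa$, the $\kappa$ retained pairs $(X_i,V_i)$, listed in their original order, are i.i.d. with law $Q_{V_{(\kappa+1)}}$.*

*Assume (E) and (M), and let $\kappa_n$ be outer rules with $\kappa_n\to\infty$ and $\kappa_n/n\to0$ in probability. Then $\mathbb G_{n,\kappa_n}\xrightarrow{d}\mathbb G$ in $\ell^\infty(\mathcal F)$. This also holds conditionally on any events $E_n\in\mathcal O_{\kappa_n}$ with $\liminf\mathbb P(E_n)>0$.*

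**Remark 1:** No concentration of $\kappa_n$ is required, and no entropy condition is placed on the enlarged class $\{f_t:f\in\mathcal F,\ 0<t<1\}$.

### 1.3 A Donsker theorem at the optimal rate

Let $A>0$ be regularly varying at $0$ with index $r>0$. In the notation of extreme value theory, $r=-\rho$. Neither $A$ nor $r$ is known. Replacing $A$ by an equivalent function, we take it continuous and increasing [4, Chapter 1]. The second-order condition reads as follows.

**(S)** For some $\Psi\in\ell^\infty(\mathcal F)$, $\ \|\mathbf P_t-\mathbf P_0-A(t)\Psi\|_{\mathcal F}=o(A(t))$ as $t\to0$.

Let $D_k\ge0$ be $\mathcal O_k$-measurable statistics. We call them a **diagnostic with constant $\delta\ge0$** if, for every $\epsilon>0$, there are $t_\epsilon>0$ and $C_\epsilon$ such that
$$\mathbb P\Big(|D_k-\delta A(k/n)|>\epsilon A(k/n)+\frac{x}{\sqrt k}\Big)\le C_\epsilon\Big(\frac1{x^2}+\frac1k\Big)\quad\text{for all }x>0,\ 1\le k\le t_\epsilon n.\tag{1}$$

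**(D)** A diagnostic with constant $\delta>0$ is available.

**(C)** For $f,g\in\mathcal F$, the covariance of $f_t$ and $g_v$ under $Q_v$ has a limit $c(f,g)$ as $t\to0$ and $v/t\to1/2$.

In the applications of Section 2, (D) and (C) follow from the second-order condition. Note that (M) implies (C), with $c=\sigma$, whenever each $f_t-f_v$ is a constant function.

Rescaling $A$, we assume $\delta=1$. Define the real number $k_n$ by
$$\sqrt{k_n}\,A(k_n/n)=1,\qquad\text{so that}\qquad k_n=n^{2r/(1+2r)+o(1)}.$$

We now define the procedure. Fix any $\lambda>0$, let $K_n$ be the largest power of two below $n/\log n$, and put
$$\hat k:=2\vee\max_{k\in\{1,2,4,\dots,K_n\}}\ \min\big\{k,\ \lfloor\lambda^2/D_k^2\rfloor\big\},\qquad \hat k':=\lfloor\hat k/2\rfloor,\tag{2}$$
with $\lambda^2/0:=\infty$. Let $\hat w:=D_{K_n}/(D_{2K_n}-D_{K_n})$ if the denominator is positive, and $\hat w:=0$ otherwise. The corrected measure is
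$$\hat{\mathbb P}_n:=(1+\hat w)\,\mathbb P_{n,\hat k'}-\hat w\,\mathbb P_{n,\hat k}.$$
We write $a_n\asymp_{\mathbb P}b_n$ when $a_n/b_n$ and $b_n/a_n$ are both bounded in probability.

**Theorem 2 (a Donsker theorem)** *Assume (E), (M), (S), (D) and (C), with $r>0$. Put $w:=1/(2^r-1)$.*

1. *The rule $\hat k$ is an outer rule, $\hat k\asymp_{\mathbb P}k_n$, and $\hat w\to w$ in probability.*

2. *In $\ell^\infty(\mathcal F)$,*
$$\sqrt{\hat k}\,\big(\hat{\mathbb P}_n-\mathbf P_0\big)\xrightarrow{d}\mathbb Z,$$
*where $\mathbb Z$ is the tight centered Gaussian process with covariance*
$$\big(2(1+w)^2+w^2\big)\sigma(f,g)-w(1+w)\big(c(f,g)+c(g,f)\big).$$
*If $c=\sigma$, then $\mathbb Z$ has the law of $\sqrt{1+(1+w)^2}\;\mathbb G$.*

3. *Let $\Phi$ be Hadamard differentiable at $\mathbf P_0$, tangentially to a closed subspace containing $\Psi$ and the paths of $\mathbb G$. Then*
$$\sqrt{\hat k}\,\Big((1+\hat w)\Phi(\mathbb P_{n,\hat k'})-\hat w\,\Phi(\mathbb P_{n,\hat k})-\Phi(\mathbf P_0)\Big)\xrightarrow{d}\Phi'(\mathbb Z).$$

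4. *Let $\ell_n\to\infty$ with $\ell_n=n^{o(1)}$, and put $\kappa_n:=\lceil\hat k/\ell_n\rceil$. Then $\sqrt{\kappa_n}\,(\mathbb P_{n,\kappa_n}-\mathbf P_0)\xrightarrow{d}\mathbb G$.*

**Remark 2:** Under these assumptions, point 4 answers the question of [5]: it makes the bias negligible, at the cost of a factor that may diverge arbitrarily slowly. Point 2 removes that cost. The theorem holds for every fixed $\lambda$. We do not address the finite-sample choice of $\lambda$, and we claim no uniformity over laws.

### 1.4 A bootstrap theorem

Let $\xi_i$ be i.i.d. standard normal variables, independent of everything else. Define
$$\mathbb G^\xi_{n,k}f:=\frac1{\sqrt k}\sum_{i\le k}\xi_i\big(f_{V_{(k+1)}}(X_{(i)})-\mathbb P_{n,k}f\big),\qquad \mathbb Z_n^\xi:=(1+\hat w)\sqrt{\hat k/\hat k'}\;\mathbb G^\xi_{n,\hat k'}-\hat w\,\mathbb G^\xi_{n,\hat k}.$$
For $\alpha\in(0,1)$, let $\hat q$ be the $(1-\alpha)$-quantile of $\|\mathbb Z_n^\xi\|_{\mathcal F}$ given the data.

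**Theorem 3 (a bootstrap theorem)** *Assume the conditions of Theorem 2, and that $\sigma(f,f)>0$ for some $f\in\mathcal F$. Then $\hat q/\sqrt{\hat k}\asymp_{\mathbb P}k_n^{-1/2}$, and*
$$\mathbb P\Big(\|\hat{\mathbb P}_n-\mathbf P_0\|_{\mathcal F}\le\hat q/\sqrt{\hat k}\Big)\to1-\alpha.\tag{3}$$
*Assertion (3) also holds in the absence of bias, that is, when (S) and (D) are replaced by the following: $\mathbf P_t=\mathbf P_0$ on $\mathcal F$ for all small $t$, each $D_k$ is $\mathcal O_k$-measurable, and $D_{K_n}\to0$ in probability.*

### 1.5 Lower bounds

For $r\ge0$, let $\mathcal M_r$ be the set of continuous functions $m:(0,1]\to[1/4,3/4]$ such that $\theta(m):=m(0+)$ exists and $m-\theta(m)$ is positive and regularly varying at $0$ with index $r$. We consider either of two models.

* **Tail model.** One observes $Y=\exp\int_V^1m(u)\,du/u$, with $V$ uniform. The extreme value index is $\theta(m)$.
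* **Regression model.** One observes $(X,Z)$, where $Z$ is uniform on $(0,1)$ and $X$ given $Z$ is Bernoulli$(m(Z))$. The regression function at $0$ is $\theta(m)$.

For $r>0$, Karamata's theorem shows that these laws satisfy the assumptions of Propositions 2.2 and 2.4 below, respectively, with $A$ proportional to $m-\theta(m)$. Write $k_n(m)$ for the corresponding $k_n$.

**Theorem 4 (lower bounds)** *Fix $r>0$, which may be known to the statistician. In either model, none of the following exists.*

1. *Estimators $\hat\theta_n$ such that, for every $m\in\mathcal M_r$ and some $C=C(m)$, $\ \mathbb P_m\big(\sqrt{k_n(m)}\,|\hat\theta_n-\theta(m)|\le C\big)\to1$.*
2. *Intervals $I_n$ such that, for some $\beta>1/2$ and every $m\in\mathcal M_r$, $\ \liminf\mathbb P_m(\theta(m)\in I_n)\ge\beta$ and $|I_n|=o_{\mathbb P}(k_n(m)^{-1/2})$.*
3. *Statistics $\kappa_n$, outer or not, such that for every $m\in\mathcal M_r$ and some $C=C(m)$, $\ \mathbb P_m\big(1/C\le\kappa_n/k_n(m)\le C\big)\to1$.*
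4. *Statistics $\kappa_n$, computed from the first $o(n)$ observations, such that $\kappa_n\asymp_{\mathbb P}k_n(m)$ for every $m\in\mathcal M_r$.*

*For $r=0$ and $\beta>1/2$, no intervals satisfy both $\liminf\mathbb P_m(\theta(m)\in I_n)\ge\beta$ and $|I_n|=o_{\mathbb P}(1)$ for every $m\in\mathcal M_0$.*

**Remark 3:** Points 1 and 2 show that the rate in Theorems 2 and 3 cannot be improved, even law by law. By point 3, no rule is asymptotically equivalent, for every law, to a deterministic sequence of the optimal order. In particular, the optimal sample fraction of the Hill estimator cannot be estimated consistently under the second-order condition alone. By point 4, the selection effect cannot be avoided by setting aside a negligible pilot sample.

Point 3 is sharp in the following sense.

**Proposition 1.1** *Assume (D), with $r>0$. For every $\epsilon>0$, a suitable $\lambda$ yields outer rules $\kappa_n$, given by (10) below, such that $\limsup\mathbb P(|\kappa_n/k_n-1|>\epsilon)\le\epsilon$.*

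## 2 Some statistical applications

### 2.1 Two diagnostics

Let $S_k$ be the empirical measure of $X_{(k+1)},\dots,X_{(2k)}$, and put $x^*:=(1,2,4,8)$.

**Proposition 2.1** *Let $A$ be regularly varying with index $r>0$.*

1. *Let $\mathcal H$ be a pointwise measurable VC class of subsets of $\mathfrak X'$. Assume that, uniformly in $B\in\mathcal H$,*
$$Q_t(X\in B)=\mu(B)+A(t)\big(\Psi_{\mathcal H}(B)+o(1)\big),$$
*with $\Psi_{\mathcal H}$ bounded. Then $\|S_{2k}-S_k\|_{\mathcal H}$ is a diagnostic with constant $(2^r-1)(2^{r+1}-1)\|\Psi_{\mathcal H}\|_{\mathcal H}$.*

2. *Let $d:\mathbb R^4\to\mathbb R$ be measurable. Assume that, uniformly for $x$ near $x^*$,*
$$d\big(y(tx_1),\dots,y(tx_4)\big)=d_0(x)+A(t)\big(d_1(x)+o(1)\big),$$
*where $d_0$ is Lipschitz, $d_0(x^*)=0$ and $d_1$ is continuous. Then $|d(Y_{(k+1)},Y_{(2k+1)},Y_{(4k+1)},Y_{(8k+1)})|$ is a diagnostic with constant $|d_1(x^*)|$.*

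3. *A sum of two diagnostics is a diagnostic, and the constants add.*

### 2.2 Multivariate regular variation

Let $X\in\mathbb R^d\setminus\{0\}$ and $Y:=\|X\|$. Let $\nu_t$ be the law of $X/\|X\|$ under $Q_t$. Let $\mathcal H$ be a pointwise measurable VC class of subsets of the sphere, closed under intersection, and identify each of these sets with its cone. Assume that, for some $c_0,\gamma>0$, a probability measure $\nu$ and a bounded $\Psi_{\mathcal H}$,
$$y(t)=c_0t^{-\gamma}\big(1+(b+o(1))A(t)\big),\qquad\|\nu_t-\nu-A(t)\Psi_{\mathcal H}\|_{\mathcal H}=o(A(t)),\qquad (b,\Psi_{\mathcal H})\ne(0,0).\tag{4}$$
For positive scalar data, (4) is equivalent to the standard second-order condition with $\rho=-r<0$ [12, Section 2.3 and Appendix B.2].

Take $\phi(x,t):=\big(\log(\|x\|/y(t)),\,x/\|x\|\big)$. Let $\mathcal F$ consist of the first coordinate $e$ and of the indicators that the second coordinate belongs to $B$, for $B\in\mathcal H$. Then $\mathbb P_{n,k}e$ is the Hill estimator. Put
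$$D_k:=\Big|\log\frac{Y_{(k+1)}Y_{(4k+1)}}{Y_{(2k+1)}^2}\Big|+\|S_{2k}-S_k\|_{\mathcal H}.$$
Write $\hat\gamma:=\hat{\mathbb P}_ne$, and let $\hat\nu$ be the angular marginal of $\hat{\mathbb P}_n$.

**Proposition 2.2** *Under (4) with $r>0$, Theorems 2 and 3 apply. In $\mathbb R\times\ell^\infty(\mathcal H)$,*
$$\sqrt{\frac{\hat k}{1+(1+\hat w)^2}}\;\big(\hat\gamma-\gamma,\ \hat\nu-\nu\big)\xrightarrow{d}(\gamma N,\ \mathbb G_\nu),$$
*where $N$ is standard normal and independent of the $\nu$-Brownian bridge $\mathbb G_\nu$. If $np_n/k_n\to0$, the extreme quantile estimator $\hat y_n:=Y_{(\hat k+1)}\big(\hat k/(np_n)\big)^{\hat\gamma}$ satisfies*
$$\sqrt{\frac{\hat k}{1+(1+\hat w)^2}}\;\frac{\log\big(\hat y_n/y(p_n)\big)}{\log\big(\hat k/(np_n)\big)}\xrightarrow{d}\gamma N.$$

### 2.3 Peaks over threshold with a real extreme value index

Let $X=Y$ and $\gamma\in\mathbb R$. Assume the general second-order condition with $\rho=-r<0$ [12, Section 2.3]: for some $b\neq0$ and a scale function $a_0$, locally uniformly in $x>0$,
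$$\frac{y(t/x)-y(t)}{a_0(t)}=\int_1^xs^{\gamma-1}\Big(1+bA(t)\frac{1-s^{-r}}r\Big)ds+o(A(t)).\tag{5}$$
Take $\phi(x,t):=(x-y(t))/a_0(t)$, and let $\mathbf P_0$ be the generalized Pareto law. Build $D_k$ as in Proposition 2.1 from
$$d(y_1,\dots,y_4):=\frac{y_1-y_2}{y_2-y_3}-\frac{y_2-y_3}{y_3-y_4},$$
with $d:=0$ when a denominator vanishes.

**Proposition 2.3** *Under (5) with $r>0$, Theorem 2 applies to $\mathcal F=\{\mathbb 1_{(u,\infty)},\,u\in J\}$, for any compact interval $J$ in the interior of the support of $\mathbf P_0$.*

The rule $\hat k$ does not involve the unknown scale $a_0$. Point 3 of Theorem 2 therefore gives centered limits for differentiable scale-invariant functionals, such as Pickands-type estimators.

### 2.4 Nearest neighbors in unknown dimension

Let $X$ be a random vector and $Z$ a covariate in a metric space. Fix a point $z$, and put $Y:=-\mathrm{dist}(Z,z)$ and $\phi(x,t):=x$. Let $\mathcal F$ be the class of indicators of lower orthants, and let $D_k:=\|S_{2k}-S_k\|_{\mathcal F}$. Write $F_u$ for the distribution function of $X$ given $Z=u$. The target $\mathbf P_0$ has distribution function $F_z$.

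**Proposition 2.4** *If (S) holds with $r>0$ and $\Psi\ne0$, then Theorems 2 and 3 apply, with $c=\sigma$.*

*This is the case under the following conditions.*

* *The covariate $Z$ has a density $g$ on an unknown affine subspace of a Euclidean space. This subspace contains $z$ and has unknown dimension $p\ge1$.*
* *The density $g$ is continuous and positive at $z$.*
* *The maps $u\mapsto g(u)(F_u(x)-F_z(x))$ have second-order Taylor expansions at $z$, with bounded coefficients and remainder $o(|u-z|^2)$, uniformly in $x$.*
* *Their Laplacians $\Delta(x)$ at $z$ are not all zero.*

*Then $\hat k\asymp_{\mathbb P}n^{4/(p+4)}$, and (3) is an asymptotically exact confidence band for $F_z$ whose width is of order $n^{-2/(p+4)}$.*

## 3 Proofs related to Section 1

### 3.1 Two preliminary lemmas

**Lemma 3.1** *For $1\le j<n$, $\ \mathbb E\big(nV_{(j+1)}/j-1\big)^2\le3/j$. For any random indices $\kappa_n\to\infty$ in probability, $nV_{(\kappa_n+1)}/\kappa_n\to1$ in probability. If $\kappa_n\asymp_{\mathbb P}k_n$, the error is $O_{\mathbb P}(k_n^{-1/2})$.*

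**Proof:** The first claim follows from the Beta$(j+1,n-j)$ law of $V_{(j+1)}$. The vector $(V_{(j)})_j$ has the law of $(\Gamma_j/\Gamma_{n+1})_j$, where the $\Gamma_j$ are partial sums of standard exponential variables. The second claim follows from the strong law of large numbers, and the third from Kolmogorov's maximal inequality. $\square$

For $h\in\ell^\infty(\mathcal F)$, write
$$\omega_\eta(h):=\sup\big\{|h(f)-h(g)|:\ \mathbf P_0(f-g)^2<\eta^2\big\}.$$
By (E), $\mathcal F$ is totally bounded in $L^2(\mathbf P_0)$. By pointwise measurability and dominated convergence, the suprema of the processes below may be restricted to a countable subclass, so they are measurable.

Let $\mathbb H_{k,t}$ be the empirical process of $k$ independent draws from $\mathbf P_t$. Let $\mathbb H^\xi_{k,t}$ be its Gaussian multiplier version, centered at the empirical mean.

**Lemma 3.2** *Assume (E) and (M). As $k\to\infty$ and $t\to0$ jointly, $\mathbb H_{k,t}\xrightarrow d\mathbb G$. Moreover, for every $\epsilon>0$,*
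$$\lim_{\eta\to0}\ \limsup_{k\to\infty,\ t\to0}\ \mathbb P\big(\omega_\eta(\mathbb H_{k,t})+\omega_\eta(\mathbb H^\xi_{k,t})>\epsilon\big)=0.$$

**Proof:** It suffices to consider sequences $k_j\to\infty$ and $t_j\to0$. We use the following case of [23, Theorem 2.8.9]. Suppose that a class satisfies (E), that its squared envelope is asymptotically uniformly integrable under laws $R_j$, and that its covariances under $R_j$ converge uniformly to those under $R_0$. Then the empirical processes of $k_j$ draws from $R_j$ converge to the $R_0$-Brownian bridge and are asymptotically equicontinuous.

By (M), this applies to $\mathcal F$ under $\mathbf P_{t_j}$. It also applies to $\{(\xi,x)\mapsto\xi f(x)\}$ under $\mathcal N(0,1)\otimes\mathbf P_{t_j}$, since multiplication by a fixed function preserves (E).

Centering at the empirical mean subtracts the product of $k^{-1/2}\sum\xi_i$ and the empirical measure. The latter converges uniformly on $\mathcal F$, in probability, to $f\mapsto\mathbf P_0f$, which is Lipschitz for the $L^2(\mathbf P_0)$ distance. Equicontinuity is therefore preserved. $\square$

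### 3.2 Proof of Theorem 1

Fix $k$ and a set $I$ of $k$ indices. Condition on $(X_i,V_i)_{i\notin I}$, and let $t:=\min_{i\notin I}V_i$. The set $I$ carries the $k$ smallest $V_i$ exactly when $V_i<t$ for all $i\in I$. Given this event, the pairs indexed by $I$ are i.i.d. with law $Q_t$, and $t=V_{(k+1)}$.

Summing over $I$ gives, for every bounded measurable function $h$ of the retained pairs and every $E\in\mathcal O_k$,
$$\mathbb E\big(h\,\mathbb 1_E\big)=\mathbb E\big(Q_{V_{(k+1)}}^{\otimes k}(h)\,\mathbb 1_E\big).$$
For $E\in\mathcal O_\kappa$, apply this identity to $E\cap\{\kappa=k\}$ and sum over $k$. This proves the first assertion.

Hence, given $\mathcal O_{\kappa_n}$, the process $\mathbb G_{n,\kappa_n}$ is distributed as $\mathbb H_{k,t}$ with $(k,t)=(\kappa_n,V_{(\kappa_n+1)})$. By Lemma 3.1, $V_{(\kappa_n+1)}\to0$ in probability. Lemma 3.2 now shows that $\mathbb G_{n,\kappa_n}$ is asymptotically equicontinuous, and that for $f$ in the linear span of $\mathcal F$,
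$$\mathbb E\big(e^{\mathrm i\mathbb G_{n,\kappa_n}f}\mid\mathcal O_{\kappa_n}\big)\to e^{-\sigma(f,f)/2}\quad\text{in probability}.\tag{6}$$
Equicontinuity persists under $\mathbb P(\cdot\mid E_n)$, and (6) gives the finite-dimensional convergence under that law. $\square$

### 3.3 Joint convergence at two nested thresholds

**Proposition 3.1** *Assume (E), (M) and (C). Let $\kappa=\kappa_n\ge2$ be as in Theorem 1, and put $\kappa':=\lfloor\kappa/2\rfloor$. Let $(\mathbb G,\mathbb G')$ be jointly Gaussian $\mathbf P_0$-Brownian bridges with $\mathrm{Cov}(\mathbb Gf,\mathbb G'g)=c(f,g)/\sqrt2$.*

1. *$(\mathbb G_{n,\kappa},\mathbb G_{n,\kappa'})\xrightarrow d(\mathbb G,\mathbb G')$. The finite-dimensional characteristic functions given $\mathcal O_\kappa$ converge in probability to those of $(\mathbb G,\mathbb G')$.*
2. *Given the data, $(\mathbb G^\xi_{n,\kappa},\mathbb G^\xi_{n,\kappa'})$ converges to $(\mathbb G,\mathbb G')$ in the bounded Lipschitz distance, in outer probability.*

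**Proof:** Since $\kappa'$ is an outer rule, Theorem 1 and Lemma 3.2 show that all four processes are asymptotically equicontinuous. Put $t:=V_{(\kappa+1)}$ and $v:=V_{(\kappa'+1)}$. Both are $\mathcal O_{\kappa'}$-measurable. By Lemma 3.1, $t\to0$ and $v/t\to1/2$ in probability.

Take $f,g$ in the linear span of $\mathcal F$, and put $h:=\sqrt{\kappa'/\kappa}\,f_t+g_v$. Then
$$\mathbb G_{n,\kappa}f+\mathbb G_{n,\kappa'}g=R_n+\frac1{\sqrt{\kappa'}}\sum_{i\le\kappa'}\big(h(X_{(i)})-Q_vh\big),$$
where $R_n$ is $\mathcal O_{\kappa'}$-measurable and does not depend on $g$. Given $\mathcal O_{\kappa'}$, the sum runs over an i.i.d. sample from $Q_v$.

Since $Q_v\le(t/v)Q_t$, condition (M) makes $h^2$ asymptotically uniformly integrable under $Q_v$. Lindeberg's theorem gives
$$\mathbb E\big(e^{\mathrm i(\mathbb G_{n,\kappa}f+\mathbb G_{n,\kappa'}g)}\mid\mathcal O_{\kappa'}\big)=e^{\mathrm iR_n-\mathrm{Var}_{Q_v}(h)/2}+o_{\mathbb P}(1).$$
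By (M) and (C),
$$\mathrm{Var}_{Q_v}(h)=\frac{\kappa'}{\kappa}\mathrm{Var}_{Q_v}(f_t)+\sqrt2\,c(f,g)+\sigma(g,g)+o_{\mathbb P}(1).$$
Comparing with the case $g=0$, we see that the conditional expectation above equals
$$\mathbb E\big(e^{\mathrm i\mathbb G_{n,\kappa}f}\mid\mathcal O_{\kappa'}\big)\,e^{-c(f,g)/\sqrt2-\sigma(g,g)/2}+o_{\mathbb P}(1).$$
The remainder is bounded, so it tends to zero in $L^1$. Take the expectation given $\mathcal O_\kappa\subset\mathcal O_{\kappa'}$ and use (6). This proves point 1.

Given the data, the multiplier pair is centered Gaussian. The covariances within each component are empirical covariances. The cross-covariance is $\sqrt{\kappa'/\kappa}$ times the empirical covariance of $f_t$ and $g_v$ over $X_{(1)},\dots,X_{(\kappa')}$. Conditionally on $\mathcal O_\kappa$ or $\mathcal O_{\kappa'}$, the weak law for uniformly integrable arrays shows that these converge to $\sigma(f,g)$ and $c(f,g)/\sqrt2$. Approximation by a finite net, together with equicontinuity, gives point 2 as in the proof of [23, Theorem 2.9.6]. $\square$

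### 3.4 Proof of Theorem 2

**Step 1: $\hat k$ is an outer rule.** Call $k$ dyadic if $k\in\{1,2,4,\dots,K_n\}$. For every integer $j\ge3$,
$$\{\hat k\ge j\}=\bigcup_{k\ge j,\ k\text{ dyadic}}\big\{D_k\le\lambda/\sqrt j\big\}\in\mathcal O_j.\tag{7}$$
Since $\mathcal O_{j+1}\subset\mathcal O_j$, it follows that $\{\hat k=j\}\in\mathcal O_j$ for all $j\ge2$.

**Step 2: the order of $\hat k$.** For $M\ge1$ and $\epsilon>0$, define
$$\Omega_n(M,\epsilon):=\big\{|D_k/A(k/n)-1|\le2\epsilon\ \text{ for all powers of two }k\in[Mk_n,2K_n]\big\}.$$
Because $A$ is increasing, $kA(k/n)^2\ge k/k_n$ for $k\ge k_n$. Apply (1) with $x=\epsilon\sqrt kA(k/n)$ and sum two geometric series. For large $n$,
$$\mathbb P\big(\Omega_n(M,\epsilon)^c\big)\le\frac{2C_\epsilon}{M}\Big(\frac1{\epsilon^2}+\frac1{k_n}\Big).\tag{8}$$
This bound does not depend on the number of scales, which is why no logarithmic factor appears.

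On $\Omega_n(M,1/4)$, every dyadic $k\ge Mk_n$ satisfies $D_k\ge1/(2\sqrt{k_n})$. If $M>4\lambda^2$, then (7) with $j=\lceil Mk_n\rceil$ shows that $\hat k<Mk_n$ on this event. Hence $\hat k=O_{\mathbb P}(k_n)$.

Conversely, fix $M\ge1$. Since $K_n/k_n\to\infty$, there is a dyadic $k\in[Mk_n,2Mk_n)$ for large $n$. By (1), $D_k=O_{\mathbb P}(k_n^{-1/2})$, and by (2),
$$\hat k\ge\min\big\{Mk_n,\ \lambda^2/D_k^2-1\big\}.\tag{9}$$
Hence $k_n=O_{\mathbb P}(\hat k)$.

Finally, (8) shows that $D_{K_n}/A(K_n/n)$ and $D_{2K_n}/A(2K_n/n)$ tend to $1$ in probability. Thus $D_{2K_n}/D_{K_n}\to2^r$ and $\hat w\to w$. This proves point 1.

**Step 3: cancellation of the bias.** Put $t:=V_{(\hat k+1)}$, $v:=V_{(\hat k'+1)}$ and $B_n:=\sqrt{\hat k}\,A(t)$. By Step 2, Lemma 3.1 and the uniform convergence theorem for regularly varying functions, $B_n=O_{\mathbb P}(1)$ and $A(v)/A(t)\to2^{-r}$ in probability. Condition (S) then gives, in $\ell^\infty(\mathcal F)$,
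$$\sqrt{\hat k}\,(\mathbb P_{n,\hat k}-\mathbf P_0)=\mathbb G_{n,\hat k}+B_n\Psi+o_{\mathbb P}(1),$$
$$\sqrt{\hat k}\,(\mathbb P_{n,\hat k'}-\mathbf P_0)=\sqrt2\,\mathbb G_{n,\hat k'}+2^{-r}B_n\Psi+o_{\mathbb P}(1).$$
Since $(1+w)2^{-r}=w$, the terms in $B_n$ cancel in $\hat{\mathbb P}_n$. Proposition 3.1 yields point 2, with $\mathbb Z=\sqrt2(1+w)\mathbb G'-w\mathbb G$.

For point 3, every subsequence has a further subsequence along which $(\hat k/k_n,B_n,\mathbb G_{n,\hat k},\mathbb G_{n,\hat k'})$ converges jointly. The first coordinate of the limit is positive. Apply the delta method at rate $\sqrt{k_n}$ to both measures, and multiply by $(\hat k/k_n)^{1/2}$. The terms in $\Phi'(\Psi)$ cancel as before, so the limit is $\Phi'(\mathbb Z)$ along every such subsequence.

For point 4, $\kappa_n$ is an outer rule to which Theorem 1 applies. Its bias is negligible because
$$\sqrt{\kappa_n}\,A(V_{(\kappa_n+1)})\le(\kappa_n/\hat k)^{1/2}B_n=o_{\mathbb P}(1).\qquad\square$$

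### 3.5 Proof of Theorem 3

In both cases of the theorem, $\hat k$ is an outer rule with $\hat k\to\infty$ and $\hat k/n\to0$ in probability. The variable $\hat u:=\hat w/(1+\hat w)\in[0,1]$ is measurable for $\mathcal O_{K_n}\subset\mathcal O_{\hat k}$. Moreover,
$$\frac{\sqrt{\hat k}}{1+\hat w}(\hat{\mathbb P}_n-\mathbf P_0)=\sqrt2\,\mathbb G_{n,\hat k'}-\hat u\,\mathbb G_{n,\hat k}+o_{\mathbb P}(1).$$

For $u\in[0,1]$, put $N_u:=\|\sqrt2\,\mathbb G'-u\mathbb G\|_{\mathcal F}$. The process inside the norm is tight, centered and Gaussian. It is nonzero, since its standard deviation at $f$ is at least $(\sqrt2-1)\sigma(f,f)^{1/2}$. The norm of such a process has a continuous distribution function, strictly increasing on $[0,\infty)$ [11, Theorem 11.1]. Hence the $(1-\alpha)$-quantile $q(u)$ of $N_u$ is positive and continuous in $u$.

The maps $(h,h')\mapsto\|\sqrt2h'-uh\|_{\mathcal F}$ are Lipschitz uniformly in $u$. Point 2 of Proposition 3.1 therefore gives
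$$\hat q/(1+\hat w)-q(\hat u)\to0\quad\text{in probability}.$$
Under the conditions of Theorem 2, this proves the claim about the width.

Along any subsequence on which $\hat u$ converges in law, point 1 of Proposition 3.1 shows that $(\hat u,\mathbb G_{n,\hat k},\mathbb G_{n,\hat k'})$ converges to $(U,\mathbb G,\mathbb G')$, with $U$ independent of $(\mathbb G,\mathbb G')$. Since $\mathbb P(N_U\le q(U))=1-\alpha$ and $\mathbb P(N_U=q(U))=0$, assertion (3) follows. $\square$

### 3.6 Proof of Proposition 1.1

Let $\bar k$ be the smallest power of two with $\bar k\ge\hat k$. Let $\hat r$ be the positive part of $\log_2(D_{2K_n}/D_{K_n})$, or zero if this logarithm is not finite. Put
$$\kappa_n:=\hat k\wedge\Big\lceil\bar k\,\big(\bar kD_{\bar k}^2\big)^{-1/(1+2\hat r)}\Big\rceil.\tag{10}$$
This integer is $\mathcal O_{\hat k}$-measurable and at most $\hat k$, so it is an outer rule.

Fix $\eta\in(0,1/8)$. By (8), choose $M\ge2$ such that $\Omega_n(M,\eta)$ eventually has probability at least $1-\eta$. By (9), choose $\lambda$ so large that $\{\hat k\ge Mk_n\}$ eventually has probability at least $1-\eta$.

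Since $\bar k\asymp_{\mathbb P}k_n$,
$$\bar kA(\bar k/n)^2=(\bar k/k_n)^{1+2r}\big(1+o_{\mathbb P}(1)\big).$$
Also $\hat r\to r$ in probability. On the two events above, $\kappa_n/k_n$ therefore lies between $(1+2\eta)^{-2}$ and $(1-2\eta)^{-2}$, up to $o_{\mathbb P}(1)$. Take $\eta$ small. $\square$

### 3.7 Proof of Theorem 4

**Step 1: comparing two laws.** Suppose that $m=m'$ on $[s,1]$. Generate both samples from the same uniform variables. An observation is then the same under both laws unless $V<s$, where $V=Z$ in the regression model. Hence
$$\text{the laws of the two }n\text{-samples are within }ns\text{ in total variation}.\tag{11}$$

Suppose in addition that, on $(0,s)$, both functions take values in one interval of length $\omega$. We claim that the Kullback–Leibler divergence for one observation satisfies
$$\mathrm{KL}(m',m)\le C_0\,s\,\omega^2,\tag{12}$$
where $C_0$ is a numerical constant.

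In the regression model, this follows from the bound $(m'-m)^2/(m(1-m))$ on the divergence between Bernoulli laws.

In the tail model, the two laws of $\log Y$ agree below a common point, and each puts mass $s$ above it. The excess $E$ over this point has hazard rates $h,h'\in[4/3,4]$ under the two laws, with $|h-h'|\le16\omega$. The divergence between the excess laws is
$$\mathbb E_{m'}\int_0^E\Big(h'\log\frac{h'}h-h'+h\Big)\le\mathbb E_{m'}(E)\,\sup\frac{(h'-h)^2}{h},$$
and $\mathbb E_{m'}(E)\le3/4$. This proves (12).

**Step 2: a slow perturbation.** For a bounded measurable function $\varepsilon\ge0$ on $(0,1]$ that tends to zero at $0$, define
$$a(t):=\frac r2\,t^r\exp\Big(-\int_t^1\varepsilon(u)\frac{du}u\Big),\qquad m(t):=\frac34-\int_t^1a(u)\frac{du}u.$$
Then $m\in\mathcal M_r$ and $m-\theta(m)\sim a/r$. The theorem is unaffected by constant factors in $k_n(m)$. We may therefore take $k_n(m)=nt_n$, where $nt_n\,a(t_n)^2=1$.

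Increasing $\varepsilon$ increases both $\theta(m)$ and $k_n(m)$. Changing $\varepsilon$ only on $(0,s)$ leaves $m$ unchanged on $[s,1]$.

Call $m$ *simple* if $\varepsilon$ vanishes near $0$, so that $a$ is an exact power there. Take a simple $m$, an integer $j\ge1$, and numbers $K>0$ and $L\ge2^j$. Let $m^{(n)}$ be obtained by setting $\varepsilon:=1/j$ on $[Kt_n,LKt_n]$. For large $n$, this multiplies $a$ by $L^{-1/j}\le1/2$ on $(0,Kt_n]$, and we have the following.

* **(a)** The divergence between the two $n$-samples is at most $C_0(LK)^{1+2r}/r^2$. This is (12), with $s=LKt_n$ and $\omega=a(s)/r$.
* **(b)** $\displaystyle\theta(m^{(n)})-\theta(m)\ge\frac12\int_0^{Kt_n}a(u)\frac{du}u=\frac{K^r}{2r\sqrt{k_n(m)}}$.
* **(c)** If $L^{1/j}\ge K^{r+1/2}$, then $k_n(m^{(n)})\ge Kk_n(m)$. Indeed, for $m^{(n)}$, the increasing function $nt\,a(t)^2$ takes the value $L^{-2/j}K^{1+2r}\le1$ at $t=Kt_n$.

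The bound in (a) may be very large, but it does not depend on $n$. Recall the inequality
$$P'(E)\log\big(1/P(E)\big)\le\mathrm{KL}(P',P)+\log2.$$
It shows that events whose probability tends to one under $m$ also have probability tending to one under $m^{(n)}$.

**Step 3: failure at one sample size.** Suppose that one of the four procedures exists. Define events $B_{n,j}(m)$ by
$$\big\{\hat\theta_n\le\theta(m)-j/\sqrt{k_n(m)}\big\},\qquad\big\{\sup I_n<\theta(m)\big\},\qquad\big\{\kappa_n\le k_n(m)/j\big\}$$
for point 1, point 2, and points 3 and 4, respectively. These events grow when $\varepsilon$ increases. Put $\beta:=1$ for points 1, 3 and 4. We claim that, for every simple $m$ and every $j$, there are $K$ and $L$ such that
$$\mathbb P_{m^{(n)}}\big(B_{n,j}(m^{(n)})\big)\ge\beta-1/j\quad\text{for all large }n.\tag{13}$$

*Point 1.* Take $L=2^j$ and $K$ with $K^r/(2r)\ge C(m)+j$. The event $\{\hat\theta_n\le\theta(m)+C(m)/\sqrt{k_n(m)}\}$ has probability tending to one under $m$, hence under $m^{(n)}$. By (b), it is contained in $B_{n,j}(m^{(n)})$.

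*Point 2.* Take $L=2^j$. By (a) and Pinsker's inequality, we can choose $K$ so small that the two samples are within $1/(2j)$ in total variation. Under $m$, the event
$$\Big\{\theta(m)\in I_n,\ \ |I_n|<\frac{K^r}{2r\sqrt{k_n(m)}}\Big\}$$
has probability at least $\beta-o(1)$. By (b), it is contained in $B_{n,j}(m^{(n)})$.

*Point 3.* Take $K=jC(m)$, and $L\ge2^j$ as in (c). The event $\{\kappa_n\le C(m)k_n(m)\}$ has probability tending to one under $m$, hence under $m^{(n)}$. By (c), it is contained in $B_{n,j}(m^{(n)})$.

*Point 4.* Choose $C$ such that $\limsup\mathbb P_m(\kappa_n>Ck_n(m))\le1/(2j)$. Take $K=jC$, and $L\ge2^j$ as in (c). By (a), the divergence between the two samples of size $o(n)$ tends to zero. We conclude as for point 3.

**Step 4: a single law.** Start from the function $m_1$ given by $\varepsilon=0$, and put $s_1:=1$. Suppose that $m_j$ is simple, with $\varepsilon=0$ on $(0,s_j)$. Choose $K$ and $L$ by Step 3. Then choose $n_j$, larger than the previous sample sizes, such that (13) holds and $LKt_{n_j}<s_j$. Put $m_{j+1}:=m_j^{(n_j)}$, and pick
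$$0<s_{j+1}<\min\big\{Kt_{n_j},\ 1/(jn_j)\big\}.$$

The limiting function $\varepsilon$ takes the values $1/j$ on disjoint intervals that tend to $0$, and vanishes elsewhere. It therefore defines some $m_\infty\in\mathcal M_r$, which agrees with $m_{j+1}$ on $[s_{j+1},1]$. By (11), (13) and the monotonicity of the events,
$$\mathbb P_{m_\infty}\big(B_{n_j,j}(m_\infty)\big)\ge\beta-2/j.$$
This contradicts the property assumed at $m_\infty$. For point 2, the contradiction is that the lower limit of the coverage is at most $1-\beta<\beta$.

**Step 5: the case $r=0$.** For $s\in(0,1/e]$, put $b_s(t):=1$ for $t\ge s$, and $b_s(t):=\log s/\log t$ for $t<s$. For a sequence $s_j\downarrow0$, define
$$m_j:=\frac14+2^{-j-1}+\sum_{i\le j}2^{-i-1}b_{s_i},\qquad m_\infty:=\frac14+\sum_{i\ge1}2^{-i-1}b_{s_i}.$$
Since $0\le tb_s'(t)\le b_s(t)/\log(1/t)$, all these functions belong to $\mathcal M_0$. Moreover $\theta(m_j)=1/4+2^{-j-1}$ and $\theta(m_\infty)=1/4$.

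Suppose that the intervals exist. Given $s_1,\dots,s_j$, choose a large $n_j$ such that $\mathbb P_{m_j}(1/4\notin I_{n_j})\ge\beta-1/j$. Then choose $s_{j+1}<s_j\wedge1/(jn_j)$. By (11), $\mathbb P_{m_\infty}(1/4\notin I_{n_j})\ge\beta-2/j$. This contradicts the coverage at $m_\infty$, because $\beta>1/2$. $\square$

## 4 Proofs related to Section 2

### 4.1 Proof of Proposition 2.1

Both statistics involve only ranks larger than $k$, so they are $\mathcal O_k$-measurable. Put $t:=k/n$ and
$$\hat x:=t^{-1}\big(V_{(k+1)},V_{(2k+1)},V_{(4k+1)},V_{(8k+1)}\big).$$
By Lemma 3.1, $\mathbb E|\hat x-x^*|^2\le C/k$. Hence the event $G_\eta:=\{|\hat x-x^*|\le\eta\}$ fails with probability at most $C/(\eta^2k)$.

For point 1, let $\mu_{n,j}$ be the empirical measure of $X_{(1)},\dots,X_{(j)}$, and let $\mu_s$ be the law of $X$ under $Q_s$. Then
$$S_{2k}-S_k=2\mu_{n,4k}-3\mu_{n,2k}+\mu_{n,k}.$$
Theorem 1 and the maximal inequality for VC classes [23, Theorem 2.14.1] give
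$$\mathbb E\|\mu_{n,j}-\mu_{V_{(j+1)}}\|_{\mathcal H}^2\le C/j.$$
If $\eta$ and $t$ are small enough, then on $G_\eta$,
$$\big\|\mu_{V_{(lk+1)}}-\mu-l^rA(t)\Psi_{\mathcal H}\big\|_{\mathcal H}\le\epsilon A(t)/6,\qquad l=1,2,4.$$
Since $2\cdot4^r-3\cdot2^r+1=(2^r-1)(2^{r+1}-1)$, Markov's inequality gives (1).

For point 2, the statistic is $|d(y(t\hat x_1),\dots,y(t\hat x_4))|$. If $\eta$ and $t$ are small enough, then on $G_\eta$ it differs from $|d_1(x^*)|A(t)$ by at most $\epsilon A(t)+C|\hat x-x^*|$. This gives (1) again.

Point 3 follows from the triangle inequality. $\square$

### 4.2 Proof of Proposition 2.2

Let $\mathbf P_0$ be the product of the exponential law with mean $\gamma$ and of $\nu$. Condition (E) holds with $F=1+|e|$. By (4) and the monotonicity of $A$, uniformly on $\{V<t\}$,
$$e_t(X)=-\gamma\log(V/t)+b\big(A(V)-A(t)\big)+o(A(t)).\tag{14}$$
Since $V/t$ is uniform under $Q_t$,
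$$\mathbf P_te=\gamma-\Big(\frac{br}{1+r}+o(1)\Big)A(t),$$
which together with (4) proves (S).

Identity (14) also gives the uniform integrability of $F^2$ and the convergence $\mathbf P_te^2\to2\gamma^2$. Writing $-\log(V/t)=\int_0^1\mathbb 1_{\{V<ts\}}\,ds/s$, we get
$$\mathbf P_t(e\mathbb 1_B)=\gamma\int_0^1\nu_{ts}(B)\,ds+o(1)\to\gamma\nu(B),$$
uniformly on $\mathcal H$. As $\mathcal H$ is closed under intersection, (M) follows. Each $f_t-f_v$ is constant, so (C) holds with $c=\sigma$.

For $d=\log(y_1y_3/y_2^2)$, condition (4) gives $d_0(x)=-\gamma\log(x_1x_3/x_2^2)$ and $d_1(x)=b(x_1^r+x_3^r-2x_2^r)$. By Proposition 2.1, $D_k$ is a diagnostic with constant
$$|b|(2^r-1)^2+(2^r-1)(2^{r+1}-1)\|\Psi_{\mathcal H}\|_{\mathcal H}>0.$$
Theorem 2 now gives the first limit.

Finally, with $t=V_{(\hat k+1)}$, condition (4) gives
$$\log\frac{\hat y_n}{y(p_n)}=(\hat\gamma-\gamma)\log\frac{\hat k}{np_n}-\gamma\log\frac{nt}{\hat k}+O_{\mathbb P}(A(t)).$$
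The last two terms are $O_{\mathbb P}(k_n^{-1/2})$ by Lemma 3.1, while $\log(\hat k/(np_n))\to\infty$ in probability. This proves the second limit. $\square$

### 4.3 Proof of Proposition 2.3

Let $x_t(u)$ be the supremum of those $x$ for which the nondecreasing left side of (5) is at most $u$. Let $x_0(u):=(1+\gamma u)^{1/\gamma}$, read as $e^u$ when $\gamma=0$, and put $H(x):=\int_1^xs^{\gamma-1}(1-s^{-r})\,ds/r$. Evaluating (5) at the points $x_0(u)+zA(t)$, with $z$ bounded, shows that uniformly on $J$,
$$x_t(u)=x_0(u)-A(t)\big(b\,x_0(u)^{1-\gamma}H(x_0(u))+o(1)\big).$$
For $f=\mathbb 1_{(u,\infty)}$, we have $f_t(X)=\mathbb 1_{\{V<t/x_t(u)\}}$ almost surely. Since $V$ is uniform, this gives (S), (M) and (C). Condition (E) is clear.

By (5), $d$ has an expansion of the form required in Proposition 2.1. Put
$$\zeta:=\int_{1/2}^1s^{\gamma-r-1}ds\Big/\int_{1/2}^1s^{\gamma-1}ds>0.$$
At $x=x^*$, the two ratios that define $d$ are
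$$2^\gamma\Big(1+\frac{b\zeta}r\,2^{lr}(2^r-1)A(t)\Big)+o(A(t)),\qquad l=0,1.$$
Hence $d_0(x^*)=0$ and $|d_1(x^*)|=2^\gamma|b|\zeta(2^r-1)^2/r>0$, which proves (D). $\square$

### 4.4 Proof of Proposition 2.4

Lower orthants form a pointwise measurable VC class that is closed under intersection. So (E) holds, and (S) implies (M). Since $f_t=f$, (C) holds with $c=\sigma$. Point 1 of Proposition 2.1 gives (D), because $\Psi\ne0$.

In the subspace setting, $\{V<t\}$ is almost surely the event that $Z$ lies in the ball with center $z$ and radius $h=-y(t)$. Moreover $t\sim g(z)v_ph^p$, where $v_p$ is the volume of the unit ball of $\mathbb R^p$. Integrate the Taylor expansion over this ball. The constant term is zero, and the linear term vanishes by symmetry. We obtain, uniformly in $x$,
$$\mathbf P_t\big((-\infty,x]\big)-F_z(x)=h^2\Big(\frac{\Delta(x)}{2(p+2)g(z)}+o(1)\Big).$$
Thus (S) holds with $A(t)$ proportional to $t^{2/p}$ and $\Psi\ne0$. Consequently $k_n$ is of order $n^{4/(p+4)}$. $\square$
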